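# Complete parameterization of orthogonal convolutions with a prescribed kernel size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal convolutions are a basic component of Lipschitz-constrained neural networks. In one dimension, every orthogonal kernel of a given size is a product of two-tap kernels. In two dimensions such products miss some kernels, and a complete parameterization with controlled kernel size has been an open problem. We give one for $3\times K$ kernels, including $3\times3$, for any number of channels and without auxiliary channels. For $K\times K$ kernels on $n$ channels, the same construction is complete after widening to $\max\{n,\lfloor (K-1)n/2\rfloor\}$ channels. With $O(K^3n)$ channels, a single continuous map on a Euclidean space suffices. The kernel size never grows. The constructions contain a step that is not arithmetic, and we prove that such a step cannot be avoided in general: for two channels and kernel size at least $3\times6$, no finite family of rational formulas reaches even a dense set of orthogonal kernels.

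## 1. Introduction

Orthogonal convolutions preserve the norms of signals and gradients. They are used to train very deep networks and to certify robustness (Xiao et al., 2018; Li et al., 2019). To train such a layer, one needs a parameterization that produces only orthogonal kernels and, preferably, all of them.

In one dimension, the factorization of paraunitary matrices provides this (Vaidyanathan, 1993). The standard two-dimensional constructions multiply horizontal and vertical one-dimensional factors. They include the block convolution orthogonal parameterization (BCOP) of Li et al. (2019) and the separable factorization of Su et al. (2022). Li et al. (2019, Section 3.1 and Appendix O) showed that BCOP is incomplete and asked whether a modification of it represents all orthogonal kernels. Boissin et al. (2025) state the complete parameterization with controlled kernel size as an open question.

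In this paper, we give a positive and a negative answer. First, we solve the equations that confine an orthogonal state-space system to a prescribed kernel size. This yields a complete parameterization of $3\times K$ kernels, and of larger kernels with auxiliary channels. Second, we show that no modification of BCOP built from arithmetic operations is complete for all sizes and widths.

State-space descriptions of two-dimensional lossless systems are classical (Kummert, 1989; Venkataraman and Levy, 1994). In these descriptions, the support of the kernel is a nonlinear constraint on the state matrix. To our knowledge, the solutions of this constraint have not been parameterized before.

The paper proceeds as follows. Section 2 reviews orthogonal convolutions and their realizations, and Section 3 outlines the approach. Section 4 parameterizes the state matrices, and Section 5 derives the parameterizations of kernels. Section 6 proves the impossibility result. We compare with existing methods in Section 7 and conclude in Section 8.

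**Notations.** Matrices and polynomials are real unless stated otherwise. The kernel size is $K_1\times K_2$ with $K_1,K_2\ge2$, and $m_i=K_i-1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|\eta|_P^2=\eta^TP\eta$. For a Laurent polynomial matrix $U$, we put $U^*(x,y)=U(1/x,1/y)^T$. Vertical concatenation is written $(X;Y)$.

## 2. Background

Subsection 2.1 defines orthogonal kernels, and Subsection 2.2 describes their state-space realizations.

### 2.1 Orthogonal convolution

**Definition 2.1 (Orthogonal kernel).** A kernel on $n$ channels is a polynomial
$$U(x,y)=\sum_{i=0}^{m_1}\sum_{j=0}^{m_2}U_{ij}x^iy^j,\qquad U_{ij}\in\mathbb R^{n\times n}.$$
It is *orthogonal* if $U^*U=I$. We denote the set of these kernels by $\mathcal O(n)$.

This condition says that convolution with $U$ is orthogonal on $\ell^2(\mathbb Z^2,\mathbb R^n)$. Since $\det U$ is then an invertible Laurent polynomial, $\det U=\pm x^ay^b$ with $0\le a\le m_1n$ and $0\le b\le m_2n$. We call $(a,b)$ the *delay* of $U$.

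### 2.2 State-space realization

Let $A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}$ act on $\mathbb R^a\oplus\mathbb R^b$. Put $Z=\operatorname{diag}(xI_a,yI_b)$ and
$$T_1(y)=A_{11}+yA_{12}(I-yA_{22})^{-1}A_{21},\qquad T_2(x)=A_{22}+xA_{21}(I-xA_{11})^{-1}A_{12}.$$

**Definition 2.2 (Admissible state matrix).** The matrix $A$ is *admissible* if $T_1^{m_1}=0$ and $T_2^{m_2}=0$ identically.

Admissible matrices form a closed set that is invariant under scalar multiplication. Their diagonal blocks are nilpotent.

**Lemma 2.3 (From state matrices to kernels).** Let $A$ be admissible.

1. The matrix $Z(I-AZ)^{-1}$ is a polynomial of degree at most $m_1$ in $x$ and $m_2$ in $y$.
2. If $\Sigma=\begin{pmatrix}A&B\\C&D\end{pmatrix}$ is orthogonal of size $a+b+n$, then
$$U=D+CZ(I-AZ)^{-1}B\tag{1}$$
belongs to $\mathcal O(n)$ and has delay $(a,b)$.
3. Such a $\Sigma$ exists if and only if $I-A^TA$ is positive semidefinite of rank at most $n$. In that case $A$ determines $U$ up to constant orthogonal factors on both sides.

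*Proof.* By block inversion, $(Z^{-1}-A)^{-1}$ is an affine function of $(x^{-1}-T_1)^{-1}=\sum_{i<m_1}x^{i+1}T_1^i$, with coefficients depending only on $y$. The symmetric statement also holds, which proves 1.

With $S=(I-AZ)^{-1}B$ we have $\Sigma(ZS;I)=(S;U)$, so $U^*U=I$. Compute the determinant of $\Sigma\operatorname{diag}(Z,I)-\operatorname{diag}(I,0)$ once by a Schur complement and once after multiplying by $\Sigma^*$. This gives
$$\det(I-AZ)\det U=\pm\det\Sigma\,\det(Z-A^*).\tag{2}$$
Since $\det(I-AZ)=\det(I-yA_{22})\det(I-xT_1)=1$, the delay is $(a,b)$.

Finally, $C^TC=I-A^TA$ determines $C$ up to a left orthogonal factor. The remaining columns of $\Sigma$ are then determined up to a right orthogonal factor. ∎

The converse is due to Kummert (1989); see also Knese (2021). Appendix A proves it in the real form used here.

**Proposition 2.4 (From kernels to state matrices).** Every $U\in\mathcal O(n)$ with delay $(a,b)$ has the form (1), with $\Sigma$ orthogonal and $A$ admissible on $\mathbb R^a\oplus\mathbb R^b$.

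## 3. Overview of the approach

Section 2 splits the problem in two. The kernel size is controlled by admissibility, which is invariant under changes of basis in $\mathbb R^a$ and $\mathbb R^b$. Orthogonality and the number of channels are controlled by the inner products on these two spaces.

Products of two-tap kernels have triangular state matrices. Admissible matrices need not be of this kind.

**Example 3.1.** Let $m_1=m_2=2$ and
$$A_{11}=A_{22}^T=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad A_{12}=I,\qquad A_{21}=\operatorname{diag}(-1,1).$$
Then
$$T_1=\begin{pmatrix}-y&1\\-y^2&y\end{pmatrix},\qquad T_2=\begin{pmatrix}-x&-x^2\\1&x\end{pmatrix}.$$
Both square to zero, although $A_{12}A_{21}$ is invertible.

We handle such cancellations by adding auxiliary matrices. Once four Jordan forms are fixed, admissibility becomes a sequence of linear systems of constant rank. The choice of inner products then reduces to a problem in one variable.

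## 4. Admissible state matrices

We reformulate admissibility in Subsection 4.1 and solve the resulting equations in Subsection 4.2.

### 4.1 Lifts

**Definition 4.1 (Lift).** A *lift* of $A$ of size $w$ consists of $\varphi,\psi\in\mathbb R^{w\times w}$, $\beta\in\mathbb R^{a\times w}$ and $\gamma\in\mathbb R^{w\times b}$ such that
$$A_{12}=\beta\gamma,\qquad \beta\varphi=A_{11}\beta,\qquad \psi\gamma=\gamma A_{22},\qquad \psi\varphi-\varphi\psi=\gamma A_{21}\beta,\tag{3}$$
and such that
$$\Phi=\begin{pmatrix}A_{11}&0\\\gamma A_{21}&\varphi\end{pmatrix},\qquad \Psi=\begin{pmatrix}\psi&0\\A_{21}\beta&A_{22}\end{pmatrix}$$
satisfy $\Phi^{m_1}=0$ and $\Psi^{m_2}=0$. The lift is *minimal* if $\bigcap_j\ker\beta\psi^j=0$ and $\sum_i\operatorname{im}\varphi^i\gamma=\mathbb R^w$. Its *type* is the list of Jordan forms of $\Phi,\varphi,\Psi,\psi$.

**Proposition 4.2 (Admissibility and lifts).** A matrix with a lift is admissible. Conversely, every admissible matrix has a minimal lift with $w\le m_2a$.

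*Proof.* Assume (3), and put $r=x(I-x\varphi)^{-1}$ and $s=y(I-y\psi)^{-1}$. The last equation of (3) gives
$$\psi r-r\psi=r\gamma A_{21}\beta r,\qquad s\varphi-\varphi s=s\gamma A_{21}\beta s.$$
The other equations give $T_1=A_{11}+\beta s\gamma A_{21}$ and $T_2=A_{22}+A_{21}\beta r\gamma$. Hence
$$(I,\ \beta s)\,\Phi=T_1\,(I,\ \beta s),\qquad \Psi\,(r\gamma;I)=(r\gamma;I)\,T_2.\tag{4}$$
The matrix $(I,\beta s)$ is surjective and $(r\gamma;I)$ is injective, which proves the first assertion.

Now let $A$ be admissible. On the space $y\mathbb R[y]^a$, let $\beta f$ be the coefficient of $y$ in $f$, and define
$$\varphi f=T_1f,\qquad \psi f=f/y-\beta f,\qquad \gamma\eta=yA_{12}(I-yA_{22})^{-1}\eta.$$
The first three equations of (3) are immediate. The fourth holds because $(\psi\varphi-\varphi\psi)f=(T_1-A_{11})\beta f$.

By (3), the space $W=\sum_i\operatorname{im}\varphi^i\gamma$ is invariant under $\psi$ as well as $\varphi$. We restrict the operators to $W$. Both minimality conditions then hold. The polynomial $\varphi^i\gamma$ is the coefficient of $x^{i+1}$ in the upper right block of $Z(I-AZ)^{-1}$. By Lemma 2.3 it has degree at most $m_2$, so $\dim W\le m_2a$.

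The matrix $\Phi$ represents multiplication by $T_1$ on $\mathbb R^a\oplus W$, so $\Phi^{m_1}=0$. By (4), $\Psi^{m_2}(r\gamma;I)=0$ for all $x$. The columns of the matrices $(r\gamma;I)$ span $W\oplus\mathbb R^b$, so $\Psi^{m_2}=0$. ∎

### 4.2 Polynomial parameterization

Fix a type $\tau=(J_1,J_1',J_2,J_2')$. Here $J_1,J_1'$ are Jordan matrices of sizes $a+w,w$ whose $m_1$-th powers vanish. Likewise, $J_2,J_2'$ have sizes $w+b,w$ and their $m_2$-th powers vanish.

**Theorem 4.3 (Parameterization of admissible matrices).** There is a polynomial map $A_\tau$ on a Euclidean space whose values are admissible and include every matrix with a minimal lift of type $\tau$. Consequently, the admissible matrices on $\mathbb R^a\oplus\mathbb R^b$ are the union of the images of finitely many polynomial maps.

To construct $A_\tau$, choose $E_0,E_1\in\mathbb R^{(a+w)\times w}$ and $F_0,F_1\in\mathbb R^{w\times(w+b)}$ in the fixed linear spaces defined by
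$$J_1E_i=E_iJ_1',\qquad F_iJ_2=J_2'F_i\qquad(i=0,1).\tag{5}$$
Call the choice *regular* if $E_0$, $F_0$, $E_1-vE_0$ and $F_1-uF_0$ have rank $w$ for all $u,v\in\mathbb C$. This is a Zariski-open condition. Next consider the linear equations
$$HE_1=J_2HE_0,\qquad F_1H=F_0HJ_1\tag{6}$$
for $H\in\mathbb R^{(w+b)\times(a+w)}$. The theorem rests on the following lemma.

**Lemma 4.4 (Constant rank).** For every regular choice, the solution space of (6) has dimension $ab$.

*Proof.* Consider the module of columns $\mathcal M_1$ and the module of rows $\mathcal M_2$ given by
$$\mathcal M_1=\mathbb R[v]^{a+w}/(E_1-vE_0)\mathbb R[v]^w,\qquad \mathcal M_2=\mathbb R[u]^{w+b}/\mathbb R[u]^w(F_1-uF_0).$$
By regularity and the Smith normal form, they are free of ranks $a$ and $b$ over $\mathbb R[v]$ and $\mathbb R[u]$, respectively. By (5), they become $\mathbb R[u,v]$-modules if $u$ acts on $\mathcal M_1$ by $J_1$ and $v$ acts on $\mathcal M_2$ by $J_2$.

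For a constant row $g$ and a constant column $f$, set
$$\ell(u^ig\otimes v^jf)=gJ_2^jHJ_1^if.$$
By (5), this formula respects the relations of the two modules exactly when (6) holds. Every linear functional on $\mathcal M_2\otimes_{\mathbb R[u,v]}\mathcal M_1$ has this form for a unique $H$. It therefore suffices to compute the dimension of this tensor product.

In an $\mathbb R[v]$-basis of $\mathcal M_1$, the variable $u$ acts by a nilpotent matrix $N(v)$. Thus $\mathcal M_1$ is the cokernel of $uI-N(v)$ on $\mathbb R[u,v]^a$. The tensor product is the cokernel of the same matrix on $\mathcal M_2^a\cong\mathbb R[u]^{ab}$. There $N(v)$ acts as a nilpotent $\mathbb R[u]$-linear map. Hence the determinant is $u^{ab}$, and the cokernel has dimension $ab$. ∎

*Proof of Theorem 4.3.* Take a regular choice and a solution $H$ of (6) for which $F_0HE_0$ is invertible. Then
$$\mathbb R^{a+w}=\ker(F_0H)\oplus\operatorname{im}E_0,\qquad \mathbb R^{w+b}=\operatorname{im}(HE_0)\oplus\ker F_0.$$
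Choose bases of the two kernels, use the columns of $E_0$ and $HE_0$ as bases of the two images, and use the columns of $F_0HE_0$ as a basis of the target of $F_0$. In these coordinates,
$$E_0=\begin{pmatrix}0\\I\end{pmatrix},\qquad F_0=(I,0),\qquad H=\begin{pmatrix}0&I\\A_{21}&0\end{pmatrix}$$
for some $A_{21}$. By (5) for $i=0$, we can write
$$J_1=\begin{pmatrix}A_{11}&0\\e&\varphi\end{pmatrix},\quad J_1'=\varphi,\qquad J_2=\begin{pmatrix}\psi&0\\f&A_{22}\end{pmatrix},\quad J_2'=\psi.$$
Write also $E_1=(\beta;\psi')$ and $F_1=(\varphi',\gamma)$. Equations (6) say that
$$\psi'=\psi,\qquad f=A_{21}\beta,\qquad \varphi'=\varphi,\qquad e=\gamma A_{21}.$$
Equations (5) for $i=1$ now become the last three equations of (3). Putting $A_{12}=\beta\gamma$, we obtain a matrix $A$ with a lift. It is admissible by Proposition 4.2.

Conversely, a minimal lift of type $\tau$ defines such data by the same formulas, after a change to Jordan bases. Minimality implies regularity.

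By Lemma 4.4, the orthogonal projection onto the solutions of (6) is a rational function of $(E_i,F_i)$ with no poles at regular choices. We obtain $H$ by projecting a free matrix, and we obtain the bases of the two kernels in the same way. Thus $A$ is a rational function $A(\theta)$ of free parameters, defined on a Zariski-open set.

If this set is empty, put $A_\tau=0$. Otherwise, let $q$ be a common denominator with no zeros on it, and put $A_\tau(\theta,\lambda)=\lambda q(\theta)A(\theta)$. This map is polynomial and attains every value $A(\theta)$. Its values are admissible on a dense set, and hence everywhere. ∎

## 5. Complete parameterizations

Subsection 5.1 parameterizes kernels with few or no auxiliary channels. Subsection 5.2 removes all discrete choices at the cost of more channels.

### 5.1 Parameterization with a prescribed number of channels

Let $A$ be admissible, with $\|A\|\le1$ and $a\le n$. By Lemma 2.3, we need the weights $P\succeq0$ on $\mathbb R^b$ for which the quadratic form
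$$\mathcal L_P(\xi,\eta)=|\xi|^2+|\eta|_P^2-|A_{11}\xi+A_{12}\eta|^2-|A_{21}\xi+A_{22}\eta|_P^2$$
is nonnegative and has rank at most $n$. We describe them by the Riccati method (Willems, 1971). Start from $P_0=0$ and iterate
$$|\eta|_{P_{j+1}}^2=\max_\xi\Big(|A_{11}\xi+A_{12}\eta|^2+|A_{21}\xi+A_{22}\eta|_{P_j}^2-|\xi|^2\Big).\tag{7}$$

**Lemma 5.1 (Smallest weight).** The iteration converges to the smallest $P_-\succeq0$ with $\mathcal L_{P_-}\ge0$. Moreover, $\mathcal L_{P_-}(\xi,\eta)=|L(\xi-G\eta)|^2$ for some $G$ and some $L$ of full row rank $\rho\le a$.

*Proof.* The update $\mathcal R$ in (7) is monotone, and $\mathcal L_P\ge0$ means $\mathcal R(P)\preceq P$. Hence the $P_j$ increase and stay below every such $P$, in particular below $I$. Passing to the limit for each $\xi$ gives $\mathcal R(P_-)\preceq P_-$. Monotonicity gives the reverse inequality. Thus $\min_\xi\mathcal L_{P_-}(\xi,\eta)=0$ for every $\eta$, and completing the square proves the claim. ∎

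Put $A_G=A_{22}+A_{21}G$. Choose an $A_G$-invariant subspace $\mathcal N\supseteq A_{21}\ker L$, and let the rows of $\Pi\in\mathbb R^{r\times b}$ be an orthonormal basis of $\mathcal N^\perp$. Choose also $Y\in\mathbb R^{r\times(n-\rho)}$. With $L^+$ the pseudoinverse of $L$, define
$$\bar A=\Pi A_G\Pi^T,\qquad \bar B=\Pi A_{21}L^+,\qquad Q=\sum_{j\ge0}\bar A^j(\bar B\bar B^T+YY^T)(\bar A^j)^T.$$
Call $(\mathcal N,Y)$ *valid* if $\bar A$ has spectral radius less than one and $Q$ is invertible. The choice $\mathcal N=\mathbb R^b$ is always valid.

**Lemma 5.2 (All weights).** The matrices $P\succeq0$ for which $\mathcal L_P$ is nonnegative of rank at most $n$ are exactly
$$P=P_-+\Pi^TQ^{-1}\Pi\tag{8}$$
for valid $(\mathcal N,Y)$.

*Proof.* By Lemma 5.1, we may write $P=P_-+X$ with $X\succeq0$. Substituting $\xi=G\eta+\nu$ gives
$$\mathcal L_P=|L\nu|^2+|\eta|_X^2-|A_G\eta+A_{21}\nu|_X^2.$$
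Taking $\eta\in\ker X$ and $\nu\in\ker L$ shows that $\mathcal L_P\ge0$ requires $\mathcal N=\ker X$ to be $A_G$-invariant and to contain $A_{21}\ker L$.

Assume this, and write $X=\Pi^TQ^{-1}\Pi$ for some $Q\succ0$. In the variables $(\Pi\eta,L\nu)$, the form $\mathcal L_P$ has the matrix
$$\operatorname{diag}(Q^{-1},I_\rho)-(\bar A,\bar B)^TQ^{-1}(\bar A,\bar B).$$
By Schur complements, this matrix is positive semidefinite if and only if $\Delta=Q-\bar AQ\bar A^T-\bar B\bar B^T$ is, and its rank is $\rho+\operatorname{rank}\Delta$. The required condition is therefore $\Delta=YY^T$ for some $Y\in\mathbb R^{r\times(n-\rho)}$.

It remains to show that this equation forces $\bar A$ to be stable, so that $Q$ is given by the series. Suppose $\omega\bar A=\lambda\omega$ for a nonzero complex row $\omega$ and $|\lambda|\ge1$. Then
$$(1-|\lambda|^2)\,\omega Q\bar\omega^T=|\omega\bar B|^2+|\omega Y|^2,$$
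so $\omega\bar B=0$. It follows that $\omega\Pi A_{21}=0$ and $\omega\Pi A_{22}=\lambda\omega\Pi$. This contradicts the nilpotency of $A_{22}$. ∎

For such a $P$, taking $\xi=0$ shows that $A_{12}\ker P=0$ and $A_{22}\ker P\subseteq\ker P$. So $A$ induces an operator on $\mathbb R^a\oplus(\mathbb R^b/\ker P)$. Let $A^P$ be its matrix when the second summand is given a $P$-orthonormal basis. It is admissible, because $T_1$ is unchanged and $T_2$ passes to the quotient.

**Theorem 5.3 (Complete parameterization).** Consider the following procedure.

1. Choose one of the finitely many types $\tau$ with $a\le n$, $b\le m_2n$ and $w\le m_2a$. Choose a parameter $\theta$ and put $A=A_\tau(\theta)/\max\{1,\|A_\tau(\theta)\|\}$.
2. Compute $P_-$, choose a valid $(\mathcal N,Y)$, and define $P$ by (8).
3. Extend $A^P$ to an orthogonal matrix with $n$ more rows and columns, and output (1).

Every choice in Step 1 admits a valid choice in Step 2, and Step 3 is then always possible. The outputs are exactly the kernels in $\mathcal O(n)$ whose delay satisfies $a\le n$.

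*Proof.* The matrix $I-(A^P)^TA^P$ represents $\mathcal L_P$. Hence Lemmas 5.2 and 2.3 show that the extension exists and that the output has the stated properties.

Conversely, let $U\in\mathcal O(n)$ have $a\le n$. Proposition 2.4 gives an admissible state matrix $A$ with $\|A\|\le1$ and $\operatorname{rank}(I-A^TA)\le n$. Step 1 produces this $A$ by Proposition 4.2 and Theorem 4.3. Step 2 produces $P=I$ by Lemma 5.2. Step 3 then produces $U$. ∎

**Corollary 5.4 (Kernels of a prescribed size).** Allow the output to be flipped horizontally.

1. If $K_1\le3$, the outputs are exactly $\mathcal O(n)$, for every $K_2$ and $n$.
2. In general, run the procedure with $N=\max\{n,\lfloor m_1n/2\rfloor\}$ channels. For every $U\in\mathcal O(n)$, it outputs $U\oplus I_{N-n}$ or $U\oplus x^{m_1}I_{N-n}$.

*Proof.* The flipped kernel $x^{m_1}U(1/x,y)$ has delay $(m_1n-a,b)$. One of $a$ and $m_1n-a$ is at most $\lfloor m_1n/2\rfloor$. ∎

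**Remark 5.5.** The freedom in Step 3 consists of two $n\times n$ orthogonal matrices. If $A_G$ has simple eigenvalues, choosing $\mathcal N$ means choosing a subset of them, as in scalar spectral factorization. The procedure thus has several branches and is not a single continuous map.

### 5.2 Parameterization by a single continuous map

**Theorem 5.6 (A single map).** Let $K_1=K_2=K$. There are $N=O(K^3n)$ and a continuous map from a Euclidean space into $\mathcal O(N)$ with the following property. For each $U\in\mathcal O(n)$, its image contains $U\oplus U'$ for some $U'$.

*Proof.* Put $m=K-1$ and $s=m(m+1)n$. By Propositions 2.4 and 4.2, the state matrix $A$ of $U$ has a minimal lift with $a+w\le s$ and $w+b\le s$. We add direct summands until the type no longer depends on $U$. Direct sums of minimal lifts are minimal lifts.

Let $S_i$ be a nilpotent Jordan block of size $i\le m$. We use three kinds of minimal lifts, all with $A_{21}=0$ and $A_{12}=\beta\gamma$:

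- (I$_i$): $A_{11}=\varphi=S_i$, $\beta=I$, $b=1$, $A_{22}=0$, $\psi=0$, and $\gamma$ is a cyclic vector of $S_i$.
- (II$_i$): $A_{22}=\psi=S_i$, $\gamma=I$, $a=1$, $A_{11}=0$, $\varphi=0$, and $\beta^T$ is a cyclic vector of $S_i^T$.
- (III$_i$): $w=0$, and $A=S_i$ with either $a=0$ or $b=0$.

First add copies of (I$_i$) and (II$_i$), for $2\le i\le m$, until $\varphi$ and $\psi$ each have exactly $\lfloor s/i\rfloor$ blocks of size $i$. Next add copies of (I$_1$) until $w=2ms$. This fixes the Jordan forms of $\varphi$ and $\psi$.

Each of $\Phi$ and $\Psi$ now has at most $\lfloor3s/i\rfloor$ blocks of size $i\ge2$ and at most $5ms$ blocks of size one. Add copies of (III$_i$) until these bounds are attained. The resulting type $\tau_*$ depends only on $n$ and $K$, and its state dimension is $k\le8ms$.

Let $A'$ be the sum of the added state matrices. Multiplying $A'$ and its $\varphi,\psi,\beta$ by a nonzero scalar gives a minimal lift of the same type. We may therefore assume $\|A'\|\le1$. By Theorem 4.3, $A\oplus A'$ is a value of $A_{\tau_*}$.

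Put $V=A_{\tau_*}(\theta)/\max\{1,\|A_{\tau_*}(\theta)\|\}$ and $N=k+n$. For skew-symmetric $N\times N$ matrices $X_1,X_2$, define the map by
$$e^{X_1}\Big[\Big(-V^T+(I-V^TV)^{1/2}Z(I-VZ)^{-1}(I-VV^T)^{1/2}\Big)\oplus I_n\Big]e^{X_2}.$$
The inner expression is (1) for the Halmos dilation of $V$. So the map is continuous and takes values in $\mathcal O(N)$.

Take a kernel with state matrix $A'$ and pad it with an identity to obtain $U'\in\mathcal O(k)$. Then $U\oplus U'$ has state matrix $A\oplus A'$. By Lemma 2.3, it equals the bracket above up to two orthogonal factors. Changing the sign of a row or a column of $U'$ makes both determinants equal to one, so both factors are exponentials. ∎

## 6. Limitation of rational parameterizations

The constructions above use a Riccati equation or a matrix square root. We now show that arithmetic alone does not suffice.

**Definition 6.1 (Rational parameterization).** A *rational parameterization* is a finite family of rational maps whose values lie in $\mathcal O(n)$ wherever they are defined. Their arguments are freely chosen real numbers, orthogonal matrices and symmetric projectors.

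This covers BCOP with its factors in any order, and the construction of Su et al. (2022). It also allows inverses, hidden channels and intermediate kernels of any size.

**Theorem 6.2 (No rational parameterization is complete).** If $K_1\ge3$ and $K_2\ge6$, the image of a rational parameterization is never dense in $\mathcal O(2)$.

Put $m=m_2\ge5$. Let $R_\theta$ be the plane rotation by $\theta$, and let $D(y)=\operatorname{diag}(y^{1/2},y^{-1/2})$. Define
$$t=\tfrac12(y_0+y_0^{-1}),\qquad z_j=e^{2i\theta_j},\qquad M=D(y_0)R_{\theta_1}D(y_0)\cdots R_{\theta_{m-1}}D(y_0).$$
Then $C_m=\frac12\operatorname{tr}M^TM$ is a polynomial in $t$ and the $z_j^{\pm1}$. The obstruction is the equation
$$h^2(t^2-1)=C_m(t,z_1,\dots,z_{m-1})^2-1.\tag{9}$$
We need two lemmas. The first is proved in Appendix B.

**Lemma 6.3.** Equation (9) has no solution in rational functions on $\mathbb C^q$, for any $q$, with $t,z_1,\dots,z_{m-1}$ algebraically independent.

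**Lemma 6.4.** On some open set $\mathcal U\subseteq\mathcal O(2)$, there are rational functions $t,z_1,\dots,z_{m-1},h$ of the kernel coefficients, without poles, that satisfy (9). The values of $(t,z)$ cover a nonempty open subset of $\mathbb R\times(S^1)^{m-1}$.

*Proof.* A *centered polynomial of span $r$* is a combination of $y^{-r/2},y^{1-r/2},\dots,y^{r/2}$. In this proof, $|v|^2$ means $v^*v$. For $v=(v_1;v_2)$, put $v^\perp=(-v_2^*;v_1^*)$ and $[v]=(v,v^\perp)$, so that $[v]^*[v]=|v|^2I$.

(Construction) Fix $y_0>1$, and put $\omega=y^{1/2}-y_0y^{-1/2}$ and $N=|\omega|^2$. Choose a small centered $g$ of span $m-2$ with $m-2$ distinct zeros outside $\{0,y_0\}$. Put $p=Ng$.

The Fejér–Riesz theorem gives a centered $k$ of span $m$ with $|p|^2+|k|^2=1$. We can take $k$ close to $y^{m/2}$, so that $\kappa=k(y_0)>1$. By the one-dimensional factorization theorem,
$$[(p;k)]=R_{\theta_0}D(y)R_{\theta_1}\cdots D(y)R_{\theta_m}.\tag{10}$$
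The factors are found by successively projecting onto the range of the leading coefficient. Hence the $z_j$ are rational functions of the coefficients of $(p;k)$, regular at this point and invariant under scaling.

At $y=y_0$, the matrix (10) has zero diagonal and distinct singular values $\kappa^{\pm1}$. If we perturb $(y_0,\theta_1,\dots,\theta_{m-1})$, the singular value decomposition of $M$ gives nearby $\theta_0,\theta_m$ for which the diagonal is again zero. Thus we have a continuous family of triples $(N,g,k)$, indexed by an open set of $(t,z)$.

For each triple put $u=(\omega;\omega^*)/\sqrt2$ and $s=(\omega\cos\chi;\omega^*\sin\chi)$, where $\tan\chi=-\kappa^2$. Then $|u|^2=|s|^2=N$. Define
$$U^\circ=\frac1N[u]\begin{pmatrix}x^{-1}p&-k^*\\k&xp^*\end{pmatrix}[s]^*
=x^{-1}gus^*+\frac{ku^\perp s^*-k^*u(s^\perp)^*}{N}+xg^*u^\perp(s^\perp)^*.$$
At $y_0$ and at $1/y_0$, the middle numerator is a multiple of $\kappa\cos\chi+\kappa^{-1}\sin\chi=0$. It is therefore divisible by $N$. So
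$$U^{(j)}=\operatorname{diag}(1,x^{j-2})\,xy^{m/2}U^\circ$$
is an orthogonal kernel of size $(j+1)\times(m+1)$ with determinant $x^jy^m$. Let $\mathcal U$ be a sufficiently small neighborhood of the unperturbed $U^{(m_1)}$.

(Persistence of zeros) Let $j\ge2$, and let $y_1$ be a simple zero of the matrix $U^{(j)}(0,y)$. We claim that $U(0,y)$ has a zero near $y_1$ for every nearby orthogonal $U$ of the same size.

Choose an entry with a simple zero at $y_1$. For nearby $U$, this entry vanishes on an analytic curve $y=y(x)$. On this curve, the product of the two adjacent entries is $\pm x^jy(x)^m$, so their orders at $x=0$ sum to $j$. These orders cannot increase under a small perturbation, so they are constant. Both are positive for $U^{(j)}$, and hence both entries vanish at $(0,y(0))$. The fourth entry also vanishes there, because $\det U(0,y)=0$ and the chosen entry has only a simple zero.

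(Reduction to degree two in $x$) For $j\ge3$, we have $U^{(j)}(0,y)=y^{m/2}g\omega\,e_1s^*/\sqrt2$, which has $m-1$ simple zeros. For nearby $U$, divide $U(0,y)$ by the persisting zeros. The quotient has rank one and degree at most one. Its row direction is nonconstant, as that of $s^*$ is. Its column direction is therefore constant.

Let $P$ be the projector onto the orthogonal complement of this direction. Then $(I-P+x^{-1}P)U$ is a polynomial orthogonal kernel with determinant $x^{j-1}y^m$. Its adjoint times its determinant is its adjugate, so its degree in $x$ is at most $j-1$. It depends rationally on $U$ and is close to $U^{(j-1)}$. Repeating this step, we reach $j=2$.

(Recovery of the parameters) For $U$ near $U^{(2)}$, removing the $m-2$ persisting zeros of $U(0,y)$ leaves a rank-one matrix of degree at most two. Both of its directions are nonconstant. The centered kernel $x^{-1}y^{-m/2}U$ has determinant one, so it is of the form $[v]$. Consequently,
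$$x^{-1}y^{-m/2}U=x^{-1}gus^*+U_c+xg^*u^\perp(s^\perp)^*,$$
where $U_c$ does not depend on $x$, and $u,s$ have span one and coprime entries. Linear equations determine $u$ and $s$ up to scalars, so $u,s,g$ can be chosen rationally in $U$.

Put $N_u=|u|^2$, $N_s=|s|^2$, $f_1=u^*U_cs$ and $f_2=(u^\perp)^*U_cs$. Orthogonality gives
$$|x^{-1}gN_uN_s+f_1|^2+|f_2|^2=N_uN_s.\tag{11}$$
The coefficient of $x$ shows that $f_1=0$. Hence $U_cs=u^\perp f_2/N_u$ and $(u^\perp)^*U_c=f_2s^*/N_s$. By coprimality, both $N_u$ and $N_s$ divide $f_2$.

By (11), both $N_u^2$ and $N_s^2$ then divide $N_uN_s$. Thus $N_s=cN_u$ for a constant $c>0$. With $p=gN_s$ and $k=f_2/N_u$, equation (11) becomes $|p|^2+|k|^2=c$.

Define $t$ from the zeros $y_0^{\pm1}$ of $N_u$, and define the $z_j$ from (10) applied to $(p;k)/\sqrt c$. These are rational functions of $U$. On the constructed family they return the original parameters, so they cover an open set.

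Since $p(y_0)=p^*(y_0)=0$, we have $C_m=(\kappa^2+\kappa^{-2})/2$ with $\kappa^2=k(y_0)/k^*(y_0)$. Therefore
$$h=\frac{\kappa^2-\kappa^{-2}}{y_0-y_0^{-1}}$$
satisfies (9). It is invariant under $y_0\mapsto1/y_0$, so it is also a rational function of $U$. ∎

*Proof of Theorem 6.2.* Finitely many Cayley charts cover a dense subset of the orthogonal matrices, and hence of the projectors. We may therefore assume that each map is defined on a Zariski-open subset of some $\mathbb R^q$.

Suppose that the union of the images is dense. By Lemma 6.4, the values of $(t,z)$ on its intersection with $\mathcal U$ are Zariski dense in $\mathbb C^m$. Since there are finitely many maps, the same holds for one of them. Composing this map with $t,z,h$ contradicts Lemma 6.3. ∎

## 7. Connection with existing methods

**Products of two-tap kernels.** The constructions of Xiao et al. (2018), Li et al. (2019), Su et al. (2022) and Boissin et al. (2025) control the kernel size but are incomplete. Individual two-variable unitary polynomials that do not factor in the expected way are known; see, for example, Németh et al. (2023). Such examples exclude particular factorizations, whereas Theorem 6.2 excludes every rational formula.

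**Auxiliary channels.** Li et al. (2019, Theorem 3) double the number of channels so that one connected family contains every BCOP kernel as a block. Theorem 5.6 gives the corresponding statement for every orthogonal kernel, with a larger overhead.

**Other parameterizations.** The Cayley transform (Trockman and Kolter, 2021) and the convolution exponential (Singla and Feizi, 2021) do not keep a prescribed support. State-space realizations describe every orthogonal kernel, but a freely chosen orthogonal $\Sigma$ in (1) generally gives an infinite support. Theorem 4.3 supplies the missing description of the state matrices that give a prescribed size.

## 8. Conclusions and future works

We parameterized all state matrices compatible with a given two-dimensional kernel size. This gives a complete parameterization of $3\times K$ orthogonal kernels without auxiliary channels. It also covers $5\times5$ kernels after doubling the channels, and general sizes after widening by a factor of about $K/2$. We further proved that rational parameterizations cannot be complete in general.

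We have not determined whether the construction extends to $K_1,K_2\ge4$ without auxiliary channels. Our impossibility result concerns two channels, and its analogue for wider layers remains open. The training behavior of these parameterizations is also left for future work.

## Appendix A. Proof of Proposition 2.4

We regard $U$ as a one-variable system over the $*$-algebra $\mathcal A=\mathbb R[y^{\pm1}]$. On $\mathcal A[x^{\pm1}]^n$, let $\langle f,g\rangle\in\mathcal A$ be the coefficient of $x^0$ in $f^*g$. This is an algebra-valued inner product, and $U$ preserves it. We represent a shift in an orthonormal basis of a module; see Lance (1995) for such inner products and Hashimoto et al. (2021) for this technique in Hilbert $C^*$-modules.

(Orthonormal basis) Let $\mathcal M$ consist of the $f\in\mathbb R[x,y]^n$ for which $U^*f$ has only negative powers of $x$. Its elements have degree less than $m_1$ in $x$, so $\mathcal M$ is a free $\mathbb R[y]$-module of finite rank.

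Let $\Pi_+$ be truncation to nonnegative powers of $x$. The $\mathcal A$-span of $\mathcal M$ is the range of the self-adjoint idempotent $\Pi_+-U\Pi_+U^*$. Hence the Gram matrix of a basis of $\mathcal M$ is invertible over $\mathcal A$ and positive definite on the unit circle.

By the matrix Fejér–Riesz theorem, this Gram matrix equals $G^*G$ for a real square polynomial matrix $G$ whose determinant has no zeros in the open unit disc. This determinant is a monomial, and hence a constant. Multiplying the basis by $G^{-1}$ gives an orthonormal $\mathbb R[y]$-basis $F$ of $\mathcal M$.

(Realization in $x$) The columns of $(F-F(0,y))/x$ and $(U-U(0,y))/x$ lie in $\mathcal M$. Therefore $(F,U)=(xF,I)\Sigma(y)$ for a square polynomial matrix $\Sigma(y)$. Both systems of columns are orthonormal, so $\Sigma(y)^*\Sigma(y)=I$.

The upper left block $T$ of $\Sigma(y)$ represents the backward shift in $x$, so $T^{m_1}=0$. Eliminating $F$ gives (1) with $A=T$ and $Z=xI$. Identity (2) also holds over $\mathcal A$. It shows that $T$ has size $a$ and that $\det\Sigma(y)=\pm y^b$.

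(Realization in $y$) Apply the same argument to $\Sigma(y)$, with $\mathbb R$ in place of $\mathcal A$. It gives a constant orthogonal realization with $b$ states. Substituting, we obtain (1) with $T_1=T$.

Fix $x$ on the unit circle with $I-xA_{11}$ invertible. Then $T_2(x)$ is the state matrix of a realization of $U(x,\cdot)$ of dimension $b$. The McMillan degree of a rational inner function equals the degree of its determinant (Vaidyanathan, 1993), so this realization is minimal. Since $U(x,\cdot)$ is a polynomial of degree at most $m_2$, minimality gives $T_2(x)^{m_2}=0$. ∎

## Appendix B. Proof of Lemma 6.3

We use the classical obstruction by square-integrable forms of top degree. Let $dA$ be area measure on $\mathbb C$, and put $d\mu(z)=dA(z)/|z|^2$. We will prove that
$$\int_{\mathbb C}|t^2-1|\,I(t)\,dA(t)<\infty,\qquad\text{where}\quad I(t)=\int\frac{d\mu(z_1)\cdots d\mu(z_{m-1})}{|C_m^2-1|}.\tag{12}$$

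This implies the lemma. Given a rational solution, restrict it to a generic affine subspace of dimension $m$, on which $(t,z)$ is generically finite. Let $\mathcal J$ be its Jacobian. By (9), (12) and a change of variables, the nonzero rational function $\mathcal J/(hz_1\cdots z_{m-1})$ lies in $L^2(\mathbb C^m)$. This is impossible. In one variable a square-integrable rational function has no poles and vanishes at infinity, and Fubini's theorem gives the general case.

(Recursion) For $g\in SL_2(\mathbb C)$, put $c(g)=\frac12\operatorname{tr}g^Tg$. If $c(g)=C$ and $z=e^{2i\theta}$, then
$$C'=c(gR_\theta D(y_0))=tC+\alpha z+\alpha'/z,\qquad 4\alpha\alpha'=(C^2-1)(t^2-1).$$
For $C,t\ne\pm1$, the map $z\mapsto C'$ has degree two, and
$$\Big(z\frac{dC'}{dz}\Big)^2=\Delta(C,C'):=C^2+C'^2+t^2-2CC't-1.$$
Integration over $z$ is therefore the symmetric integral operator
$$(\mathcal K_tF)(C)=2\int\frac{F(C')}{|\Delta(C,C')|}\,dA(C').$$
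Since $c(D(y_0))=t$, we obtain
$$I(t)=\langle\mathcal K_t\varrho,\ \mathcal K_t^{m-4}\mathcal K_tf\rangle_{L^2},\qquad f(C)=\frac1{|C^2-1|},\quad \varrho(C)=\frac2{|(C-1)(C-2t^2+1)|}.\tag{13}$$

(An elementary estimate) For distinct $\zeta_1,\dots,\zeta_4$, put $\zeta_{ij}=\zeta_i-\zeta_j$ and
$$p_1=\zeta_{12}\zeta_{34},\qquad p_2=\zeta_{13}\zeta_{24},\qquad p_3=\zeta_{14}\zeta_{23}=p_2-p_1.$$
For any $e_1,e_2,e_3>0$ with sum one,
$$\int\frac{dA(\zeta)}{\prod_i|\zeta-\zeta_i|}=\int\frac{dA(\zeta)}{|\zeta(\zeta-p_1)(\zeta-p_2)|}\lesssim\frac{1+\log(\max_i|p_i|/\min_i|p_i|)}{\max_i|p_i|}\lesssim\prod_i|p_i|^{-e_i}.\tag{14}$$
The equality is a Möbius substitution, and the first inequality follows by splitting the plane into annuli.

(Norm of $\mathcal K_t$) We use the product formula for spherical functions (cf. Helgason, 1984), which we verify directly. Put
$$\Xi(C)=\int\frac{d\mu(z)}{|C+\frac12\sqrt{C^2-1}\,(z+1/z)|}=2\int\frac{dA(\zeta)}{|\zeta(\zeta+C-1)(\zeta+C+1)|}.$$
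Let $q(\xi)=\xi^T\xi$. If $q(\xi)\neq0$ and $c(g)\ne\pm1$, rescaling $z$ gives
$$\int|q(gR_\theta\xi)|^{-1}d\mu(z)=\Xi(c(g))/|q(\xi)|.$$
Now integrate $|q(gR_\theta D(y_0)R_{\theta'}e_1)|^{-1}$ over both angles, in both orders. This gives $\mathcal K_t\Xi=\Xi(t)\Xi$. Schur's test yields $\|\mathcal K_t\|_{L^2\to L^2}\le\Xi(t)$.

By (14), for every $\epsilon>0$ we have $\Xi(t)\lesssim|t|^{-1+\epsilon}$ at infinity and $\Xi(t)\lesssim|t^2-1|^{-\epsilon}$ near $\pm1$. Elsewhere $\Xi$ is locally bounded.

(The two end factors) Put $t_3=4t^3-3t$. The two roots of $\Delta(C,\cdot)$ differ by $2\sqrt{(C^2-1)(t^2-1)}$, and
$$\Delta(C,\pm1)=(C\mp t)^2,\qquad \Delta(C,2t^2-1)=(C-t)(C-t_3).$$
Apply (14) with $\zeta_3,\zeta_4$ these roots. The exponents $(\frac23,\frac16,\frac16)$ and $(\frac12,\frac14,\frac14)$ give, respectively,
$$(\mathcal K_tf)(C)^2\lesssim|t^2-1|^{-2/3}|C^2-1|^{-2/3}|C^2-t^2|^{-2/3},$$
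$$(\mathcal K_t\varrho)(C)^2\lesssim|t^2-1|^{-3/2}|C^2-1|^{-1/2}|C-t|^{-3/2}|C-t_3|^{-1/2}.$$

In the first bound, the integral of the factors involving $C$ is locally bounded in $t$. The substitution $C=t\zeta$ shows that it is $O(|t|^{-2/3})$ at infinity.

In the second bound, the corresponding integral is $O(|t|^{-2})$ at infinity, as one sees by splitting at $|C|=|t_3|/2$. Near $t=\pm1$, three singular points with total exponent $5/2$ lie at mutual distances comparable to $|t^2-1|$, so the integral is $O(|t^2-1|^{-1/2})$. Near $t=0$ it is $O(\log(1/|t|))$, and elsewhere it is locally bounded.

(Conclusion) By (13), $I(t)\le\Xi(t)^{m-4}\|\mathcal K_tf\|_2\|\mathcal K_t\varrho\|_2$. The estimates above give
$$|t^2-1|\,I(t)\lesssim\begin{cases}|t|^{5/2-m+\epsilon}&\text{as }t\to\infty,\\ |t^2-1|^{-1/3-\epsilon}&\text{as }t\to\pm1,\\ \log(1/|t|)&\text{as }t\to0,\end{cases}$$
and the left side is locally bounded elsewhere. Since $m\ge5$, this proves (12). ∎

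## References

- T. Boissin, F. Mamalet, et al. An adaptive orthogonal convolution scheme for efficient and flexible CNN architectures. *ICML*, 2025.
- Y. Hashimoto, I. Ishikawa, M. Ikeda, F. Komura, T. Katsura, and Y. Kawahara. Reproducing kernel Hilbert $C^*$-module and kernel mean embeddings. *JMLR*, 22, 2021.
- S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.
- G. Knese. Kummert's approach to realization on the bidisk. *Indiana University Mathematics Journal*, 70, 2021.
- A. Kummert. Synthesis of two-dimensional lossless $m$-ports with prescribed scattering matrix. *Circuits, Systems and Signal Processing*, 8, 1989.
- E. C. Lance. *Hilbert $C^*$-Modules*. Cambridge University Press, 1995.
- Q. Li, S. Haque, C. Anil, J. Lucas, R. Grosse, and J.-H. Jacobsen. Preventing gradient attenuation in Lipschitz constrained convolutional networks. *NeurIPS*, 2019.
- B. Németh, B. Kövér, B. Kulcsár, R. B. Miklósi, and A. Gilyén. On variants of multivariate quantum signal processing and their characterizations. arXiv:2312.09072, 2023.
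- S. Singla and S. Feizi. Skew orthogonal convolutions. *ICML*, 2021.
- J. Su, W. Byeon, and F. Huang. Scaling-up diverse orthogonal convolutional networks by a paraunitary framework. *ICML*, 2022.
- A. Trockman and J. Z. Kolter. Orthogonalizing convolutional layers with the Cayley transform. *ICLR*, 2021.
- P. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.
- S. Venkataraman and B. C. Levy. State space representations of 2-D FIR lossless transfer matrices. *IEEE Transactions on Circuits and Systems II*, 41, 1994.
- J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Transactions on Automatic Control*, 16, 1971.
- L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. Schoenholz, and J. Pennington. Dynamical isometry and a mean field theory of CNNs. *ICML*, 2018.
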